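\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry,tikz}

\newtheorem{deff}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{ex}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}

\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Local moves do not generate the convex order on tree shapes in a Poisson Markov random field}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a tree-structured Markov random field with Poisson marginals, the shape of the tree affects the riskiness of the sum. Côté, Cossette and Marceau order shapes by chaining one-edge moves that increase the sum in convex order, and they suggest that richer moves could recover the comparisons this misses. We determine how rich such moves must be, when all edges carry the same dependence parameter $\alpha$ and all vertices the same mean $\lambda$. First, for every large $d$, we construct two trees on $d$ vertices which differ in $\Omega(d)$ edges and whose sums are strictly ordered, with no third shape between them, for every $\alpha\in(0,1)$ and $\lambda>0$. Second, for the order in which $\alpha$ is fixed and the comparison is required for all $\lambda$, we construct a tree with $2^{\Omega(d)}$ such covers. A complete set of moves for this order must therefore relocate linearly many edges at once and offer exponentially many moves from a single tree. Both rates are optimal up to the implied constants. All our trees are explicit caterpillars of maximum degree four.
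\end{abstract}

\noindent\textbf{Keywords:} tree-shape partial order, convex order, multivariate Poisson distributions, Hasse diagram, caterpillars, homometric sets.

\section{Introduction}

A network is usually redesigned a few links at a time. When the aim is to control an aggregate risk, one would like each alteration to push that risk in a known direction. One would also like every possible improvement to be attainable in this way. Several classical orders have this property: majorization is generated by transfers between two coordinates (see \cite{marshall}), and the poset of trees of \cite{csikvari} is defined through a single surgery, the generalized tree shift.

\bigskip

The tree-structured Markov random fields (MRFs) of \cite{cote2025} are a natural setting in which to ask the same of a stochastic order. Their marginal distributions are Poisson with mean $\lambda$ whatever the tree. Once all edges are given the same dependence parameter $\alpha$, the distribution of the sum of the field varies only with the shape. Theorem~3 of \cite{cote2024} gives a condition under which re-anchoring one edge increases this sum in convex order, and its repeated application defines the tree-shape order $\preceq_{sha}$. At the end of their Section~4, the authors display two trees that they suspect to be convexly ordered but incomparable under $\preceq_{sha}$. They point to the restriction to one edge as a limitation and propose to refine the poset through further comparison results. Two questions measure how far this can be taken. Suppose that every convex ordering of shapes is to be obtained by chaining risk-increasing moves.
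\begin{align*}
&\text{How many edges must one move be allowed to relocate?}\tag{Q1}\label{Q1}\\
&\text{How many different moves must be available from one tree?}\tag{Q2}\label{Q2}
\end{align*}

\bigskip

We show that both answers are as large as they could be, up to constants. For trees on $d$ vertices, the answer to \eqref{Q1} is $\Theta(d)$, for every $\alpha\in(0,1)$ and $\lambda>0$ (Theorem~\ref{th:long}). The answer to \eqref{Q2} is $2^{\Theta(d)}$, for every $\alpha\in(0,1)$, when orderings are required to hold for all $\lambda$, as those certified by $\preceq_{sha}$ do (Theorem~\ref{th:many}). In particular, no extension of Theorem~3 of \cite{cote2024} to $o(d)$ edges can be complete, even with a necessary and sufficient condition for the validity of each move. To our knowledge, it had not been proved that moving a single edge fails to reach every strict ordering.

\bigskip

The main difficulty is to exclude every intermediate tree. We do so by making the generating functions of our trees agree in their lowest and highest coefficients. Any tree between them must share these coefficients, which turns out to force it to be a caterpillar described by a word with prescribed local statistics. The closest earlier constructions are the caterpillars with equal subtree polynomials of \cite{eisenstat} and \cite{aliste}. They are related to the reversal of one factor of a product, a device that produces homometric sets in \cite{rosenblatt} and strings with equal substring compositions in \cite{acharya}. We borrow this device for Theorem~\ref{th:long}. Those works produce equalities between invariants, whereas we need strict inequalities with nothing in between. Theorem~\ref{th:many} rests on a different mechanism.

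\bigskip

Section~\ref{sect:family} introduces the model and the orders. Section~\ref{sect:cat} develops the tools on caterpillars, and Section~\ref{sect:covers} answers \eqref{Q1} and \eqref{Q2}. The longer proofs are in the appendices.

\section{The aggregate distribution and its shape preorders}
\label{sect:family}

Let $\cT=(\mathcal V,\mathcal E)$ be a tree on $d$ vertices with a root $r$. Fix $\lambda>0$ and $\alpha\in(0,1)$, and write $q=1-\alpha$. In the MRF of \cite{cote2025}, the count $N_r$ is Poisson with mean $\lambda$. Every other count $N_v$ is obtained by keeping each event of the parent of $v$ independently with probability $\alpha$ and adding an independent Poisson variable with mean $\lambda q$. By equations (2) and (3) of \cite{cote2024}, the sum $M_{\cT}=\sum_v N_v$ satisfies
\[
\mathrm E[t^{M_\cT}]=\exp\Big(\lambda(\eta_r(t)-1)+\lambda q\sum_{v\ne r}(\eta_v(t)-1)\Big),
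\qquad \eta_v(t)=t\prod_{j\in\mathrm{ch}(v)}(q+\alpha\eta_j(t)),
\]
where $\mathrm{ch}(v)$ is the set of children of $v$. Expanding $\eta_v$ lists the connected vertex sets whose vertex nearest to the root is $v$. Hence
\begin{equation}\label{eq:pgf}
\mathrm E[t^{M_\cT}]=\mathrm e^{\lambda(\Phi_\cT(t)-\Phi_\cT(1))},
\qquad \Phi_\cT(t)=\sum_{C}\alpha^{|C|-1}q^{\partial C}t^{|C|},
\end{equation}
where $C$ ranges over the nonempty connected vertex sets and $\partial C$ is the number of edges with exactly one endpoint in $C$. The generating function is entire, so \eqref{eq:pgf} holds for all $t$.

If each edge is retained independently with probability $\alpha$, the coefficient of $t^k$ in $\Phi_\cT$ is the expected number of components with $k$ vertices. At $t=1$, the polynomial $\Phi_\cT$ thus has value $1+(d-1)q$ and derivative $d$. Consequently, for two trees on $d$ vertices,
\[
D_{\cT,\cT'}(t)=\frac{\Phi_{\cT'}(t)-\Phi_\cT(t)}{(1-t)^2}
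\]
is a polynomial. We identify isomorphic trees and let $\Omega^{(d)}$ be the set of shapes on $d$ vertices. As usual, $X\preceq_{cx}X'$ means that $\mathrm E[\varphi(X)]\le \mathrm E[\varphi(X')]$ for all convex $\varphi$ for which both sides exist.

\begin{deff}[Shape preorders]
For $\cT,\cT'\in\Omega^{(d)}$, write $\cT\preceq_{\alpha,\lambda}\cT'$ if $M_\cT\preceq_{cx}M_{\cT'}$ at the parameters $\alpha$ and $\lambda$. Write $\cT\preceq_\alpha\cT'$ if this holds for all $\lambda>0$, and $\cT\preceq_{all}\cT'$ if it holds for all $\alpha\in(0,1)$ and $\lambda>0$.
\end{deff}

The hypothesis of Theorem~3 of \cite{cote2024} does not involve $\lambda$. Every step of a chain establishing $\cT\preceq_{sha}\cT'$ at the parameter $\alpha$ is therefore increasing for $\preceq_\alpha$.

These relations are only preorders. Indeed, $\Phi_\cT(t)=t\,\mathbf H_\cT(q,\alpha t)$, where $\mathbf H_\cT$ is the half-generalized degree polynomial, and Theorem~14 of \cite{aliste} gives arbitrarily large families of shapes sharing this polynomial. Their result thus refutes the conjecture in Section~4 of \cite{cote2024} that the distribution of the sum determines the shape. We use a notion of cover strong enough to exclude such ties.

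\begin{deff}[Cover and distance]
Given a preorder $\preceq$ on $\Omega^{(d)}$, we say that $\cT'$ \emph{covers} $\cT$ if $\cT\preceq\cT'$, $\cT'\not\preceq\cT$, and the only shapes $\cS$ with $\cT\preceq\cS\preceq\cT'$ are $\cT$ and $\cT'$. The \emph{distance} $\dist(\cT,\cT')$ is the minimum of $|\mathcal E\setminus\mathcal E'|$ over all realizations of the two shapes on a common vertex set.
\end{deff}

For a polynomial $P$ in $t$, let $\ord P$ be its order of vanishing at $0$, with $\ord 0=\infty$ and $\deg 0=-\infty$. Part (a) of the next lemma is a form of the classical comparison of compound Poisson distributions through their severities (see \cite{muller} for background). We include the short proof.

\begin{lem}\label{lem:criterion}
Let $\cT,\cS,\cT'\in\Omega^{(d)}$.
\begin{enumerate}
\item[(a)] $\cT\preceq_\alpha\cT'$ if and only if $D_{\cT,\cT'}$ has nonnegative coefficients.
\item[(b)] If $\cT\preceq_{\alpha,\lambda}\cS\preceq_{\alpha,\lambda}\cT'$ for some $\lambda>0$, then
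\[
\ord(\Phi_\cS-\Phi_\cT)\ge\ord(\Phi_{\cT'}-\Phi_\cT),\qquad
\deg(\Phi_\cS-\Phi_\cT)\le\deg(\Phi_{\cT'}-\Phi_\cT).
\]
\end{enumerate}
\end{lem}

\begin{proof}
Both sums are integer-valued with mean $\lambda d$. They are convexly ordered if and only if $\mathrm E[(k+1-M_\cT)_+]\le\mathrm E[(k+1-M_{\cT'})_+]$ for all integers $k\ge0$. The right side minus the left side is the coefficient of $t^k$ in
\[
\frac{\mathrm E[t^{M_{\cT'}}]-\mathrm E[t^{M_\cT}]}{(1-t)^2}
=\lambda D_{\cT,\cT'}(t)\int_0^1\mathrm e^{\lambda(\theta\Phi_{\cT'}(t)+(1-\theta)\Phi_\cT(t)-\Phi_\cT(1))}\,\mathrm d\theta .
\]
The integral is a power series with nonnegative coefficients, and it tends coefficientwise to $1$ as $\lambda\to0$. This proves (a). For (b), the function $k\mapsto t^k$ is convex when $t>0$, so \eqref{eq:pgf} gives $0\le\Phi_\cS-\Phi_\cT\le\Phi_{\cT'}-\Phi_\cT$ on $(0,\infty)$. Let $t\to0$ and $t\to\infty$.
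\end{proof}

\section{Marked caterpillars: from shapes to words}
\label{sect:cat}

Take a path with vertices $0,1,\ldots,n$, where $n\geq1$, and call it the \emph{spine}. Choose $m\geq1$ of its vertices $u_1<\cdots<u_m$, called \emph{marks}. Attach leaves so that the marks have degree four and the other spine vertices have degree three. The result is a \emph{marked caterpillar}, with $d=2n+4+m$ vertices; see Figure~\ref{fig:cat}. Let $v_j=n-u_{m+1-j}$ be the positions of the marks as seen from the other end, and let $\delta_j=u_j-v_j$.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=.8, every node/.style={circle,draw,inner sep=1.8pt}]
\draw (-1,0)--(8,0);
\foreach \i in {0,...,7}{\draw (\i,0)--(\i,-.7); \node[fill=white] at (\i,-.7){}; \node[fill=gray!50] at (\i,0){};}
\foreach \i in {2,3,6}{\draw (\i,0)--(\i,.7); \node[fill=white] at (\i,.7){}; \node[fill=black] at (\i,0){};}
\node[fill=white] at (-1,0){}; \node[fill=white] at (8,0){};
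\end{tikzpicture}
\caption{The marked caterpillar with $n=7$, $(u_j)=(2,3,6)$ and $(v_j)=(1,4,5)$. Marks are in black.}
\label{fig:cat}
\end{figure}

Throughout, we put
\[
x=\alpha t,\qquad y=q+x,\qquad z=xy .
\]
As a polynomial in $t$, the product $y^iz^k$ has nonnegative coefficients, order $k$ and degree $i+2k$. Define
\[
W_s(z)=\sum_{j=1}^{m-s}z^{u_{j+s}-u_j},\qquad
W=\sum_{s=1}^{m-1}y^{s-1}W_s(z),\qquad
B=\sum_{j=1}^m y^{j-1}(z^{u_j}+z^{v_j}).
\]
Thus $W$ records the distances between marks, and $B$ their distances to the two ends. Primes indicate the same quantities for another caterpillar.

\begin{lem}\label{lem:formula}
If $\cT$ and $\cT'$ are marked caterpillars with the same $n$ and $m$, then
\begin{equation}\label{eq:D}
(1-z)^2D_{\cT,\cT'}=\alpha qz\,\Psi_{\cT,\cT'},\qquad\text{where }\ 
\Psi_{\cT,\cT'}=q(W'-W)-x(1+y)(B'-B).
\end{equation}
In particular, $\Phi_{\cT'}-\Phi_\cT$ has degree $\deg\Psi_{\cT,\cT'}$ and order $1+\ord\Psi_{\cT,\cT'}$.
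\end{lem}

\begin{proof}
We evaluate $\alpha\Phi_\cT=\sum_Cx^{|C|}q^{\partial C}$ up to terms depending only on $n$ and $m$. The sets consisting of a single leaf may be ignored. Every other set meets the spine in an interval, and each leaf attached to this interval contributes a factor $q+x=y$. An interval with $l$ vertices and $s$ marks therefore contributes $z^ly^s$ times one factor for each of its two sides. That factor is $y$ if the side is an end of the spine, and $q$ otherwise. Expand
\[
y^s=1+(y-1)s+(y-1)^2\sum_{1\le i<j\le s}y^{j-i-1},
\]
and sum over intervals after fixing the mark, or the pair of marks, selected by this expansion. With $e=x(1-y^2)$, the extensions of an interval on a side where $k$ spine vertices remain have total weight
\[
q(1+z+\cdots+z^{k-1})+yz^k=\frac{q+ez^k}{1-z}.
\]
For $i\le j$, the intervals containing $u_i$ and $u_j$ thus have total weight
\[
\frac{z}{(1-z)^2}\Big(q^2z^{u_j-u_i}+qe\,(z^{u_j}+z^{n-u_i})+e^2z^n\Big).
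\]
This weight is multiplied by $y-1$ if $i=j$, and by $(y-1)^2y^{j-i-1}$ if $i<j$. The term $qe\,z^{u_j}$ collects the multiplier $(y-1)+(y-1)^2\sum_{i<j}y^{j-i-1}=(y-1)y^{j-1}$. By symmetry, so does $qe\,z^{v_j}$. Up to the ignored terms,
\[
\alpha\Phi_\cT=\frac{z}{(1-z)^2}\big((1-y)^2q^2W-(1-y)qeB\big)
=\frac{qz(1-y)^2}{(1-z)^2}\big(qW-x(1+y)B\big).
\]
Since $1-y=\alpha(1-t)$, the result follows.
\end{proof}

\begin{ex}
Let $n=2$ and $m=1$, with $u_1=0$ and $u_1'=1$. Then $W=W'=0$ and $B-B'=(1-z)^2$, so $D_{\cT,\cT'}=\alpha qzx(1+y)$. Moving the mark to the middle increases the sum in convex order.
\end{ex}

The next lemma extends this computation.

\begin{lem}\label{lem:mono}
Let $\cT$ and $\cT'$ be marked caterpillars with the same $n$ and $m$, such that $u_j+v_j=u_j'+v_j'$ for all $j$.
\begin{enumerate}
\item[(a)] If $|\delta_j'|\le|\delta_j|$ for all $j$, then $(B-B')/(1-z)^2$ is a polynomial with nonnegative coefficients. It is nonzero if one of the inequalities is strict.
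\item[(b)] If $|\delta_j'-\delta_i'|\ge|\delta_j-\delta_i|$ for all $i<j$, then $(W'-W)/(1-z)^2$ is a polynomial with nonnegative coefficients.
\end{enumerate}
\end{lem}

\begin{proof}
For integers $0\le k\le l\le l'\le k'$ with $k+k'=l+l'$, we have
\[
z^k+z^{k'}-z^l-z^{l'}=z^k(1-z^{l-k})(1-z^{l'-k}).
\]
The quotient of this by $(1-z)^2$ is a polynomial with nonnegative coefficients, nonzero if $k<l$. Applying this to each term of $B$ gives (a). Reading the spine from both ends shows that $2W=\sum_{i<j}y^{j-i-1}(z^{u_j-u_i}+z^{v_j-v_i})$. In each term, the two exponents have the same sum in $\cT$ as in $\cT'$, and their difference is $\delta_j-\delta_i$. This gives (b).
\end{proof}

We now encode the gaps between marks by a word $w=w_1\cdots w_{m-1}$ over the alphabet $\{0,1,\ldots,9\}$. Fix an integer $a\ge800$. Let $\cT^+(w)$ and $\cT^-(w)$ be the marked caterpillars with
\[
u_{j+1}-u_j=100+w_j,\qquad
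(u_1,v_1)=\begin{cases}(a+1,a)&\text{for }\cT^+(w),\\ (a,a+1)&\text{for }\cT^-(w).\end{cases}
\]
If $w^*$ is the reversal of $w$, then $\cT^-(w)$ and $\cT^+(w^*)$ have the same shape. For $\cT^\pm(w)$, with $g=u_m-u_1$,
\begin{equation}\label{eq:delta}
\delta_j=\pm1+\sum_{l<j}(w_l-w^*_l),\qquad d=2g+m+4a+6 .
\end{equation}
Let $\Sigma_s(w)$ be the multiset of the sums of $s$ consecutive letters of $w$. It carries the same information as $W_s$. The following proposition, which is the basis of both theorems, reduces a search among all trees to a problem on words.

\begin{prop}\label{prop:rigid}
Let $1\le k\le7$ and $m\geq8$. Let $w$ and $w'$ be words of length $m-1$ with $\Sigma_s(w)=\Sigma_s(w')$ for all $s\le k$. Let $\cT$ be one of $\cT^\pm(w)$ and $\cT'$ one of $\cT^\pm(w')$. If a tree $\cS$ satisfies $\cT\preceq_{\alpha,\lambda}\cS\preceq_{\alpha,\lambda}\cT'$ for some $\alpha\in(0,1)$ and $\lambda>0$, then $\cS=\cT^+(w'')$ for a word $w''$ with $\Sigma_s(w'')=\Sigma_s(w)$ for all $s\le k$.
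\end{prop}

\begin{proof}
See Appendix~\ref{app:rigid}.
\end{proof}

Distances can also be bounded from the words. A \emph{factor} of a word is a block of consecutive letters.

\begin{lem}\label{lem:dist}
Let $\cT$ be one of $\cT^\pm(w)$ and $\cT'$ one of $\cT^\pm(w')$, both on $d$ vertices. If $w'$ has $\rho$ non-overlapping occurrences of factors that appear in neither $w$ nor $w^*$, then $\dist(\cT,\cT')\ge\rho/8$.
\end{lem}

\begin{proof}
Each occurrence corresponds to a spine path of $\cT'$ between two marks, and a vertex lies on at most two of these paths. Realize the trees with $|\mathcal E\setminus\mathcal E'|=k$. At most $4k$ vertices are incident with an edge belonging to only one of the trees. If $8k<\rho$, one of the paths avoids all these vertices. It is then a path of $\cT$ with the same degrees, so it lies on the spine of $\cT$. Its factor therefore appears in $w$ or $w^*$, a contradiction.
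\end{proof}

\section{Covers in the shape preorders}
\label{sect:covers}

We begin with \eqref{Q1}. For a word $\pi$ and a word $J=J_1\cdots J_l$, let $\pi\circ J=\pi J_1\pi J_2\cdots J_l\pi$ be their interleaving, as in \cite{acharya}. For an integer $p\ge2$, let $J=(759)^{p-1}75$, where the exponent denotes repetition, and consider
\begin{equation}\label{eq:longwords}
\begin{aligned}
w&=10\circ J\phantom{^*}=10\;7\;10\;5\;10\;9\;10\;7\cdots7\;10\;5\;10,\\
w'&=10\circ J^*=10\;5\;10\;7\;10\;9\;10\;5\cdots5\;10\;7\;10 .
\end{aligned}
\end{equation}
Here $10$ is a word of two letters. Passing from $w$ to $w'$ consists of $p$ exchanges of a $7$ with a $5$. Together they leave $W$ unchanged and alter $B$ in the risk-increasing direction. Performing only some of them changes the sums of short factors, which Proposition~\ref{prop:rigid} forbids.

\begin{theorem}\label{th:long}
There is an absolute constant $c>0$ such that, for every sufficiently large $d$, there are caterpillars $\cT,\cT'\in\Omega^{(d)}$ of maximum degree four with $\dist(\cT,\cT')\ge cd$ and the following property. For every $\alpha\in(0,1)$ and every $\lambda>0$, the tree $\cT'$ covers $\cT$ under $\preceq_{\alpha,\lambda}$.
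\end{theorem}

\begin{proof}
The trees are $\cT^+(w)$ and $\cT^+(w')$, for suitable $p$ and $a$. See Appendix~\ref{app:long}.
\end{proof}

We turn to \eqref{Q2}. Put $\pi_0=01$ and $\pi_1=10$. For $\tau\in\{0,1\}^p$, let
\begin{equation}\label{eq:manywords}
w(\tau)=7\;333\;\pi_{\tau_1}\;333\;\pi_{\tau_2}\;333\cdots333\;\pi_{\tau_p}\;333\;4 .
\end{equation}
Each block $\pi_{\tau_i}$ is a switch that the sums of at most four consecutive letters cannot detect. Starting from $\cT^+(w(\mathbf 0))$, turning on a symmetric set of switches raises the risk through $W$ and lowers it through $B$. Replacing $\cT^+$ by $\cT^-$ shifts all marks by one step, and this compensates for the loss through $B$ whatever the set of switches. The resulting increase cannot be split into steps, because within either family $\cT^+(w(\cdot))$ or $\cT^-(w(\cdot))$ the two effects always conflict.

\begin{theorem}\label{th:many}
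There is an absolute constant $c>0$ such that, for every sufficiently large $d$, there are a tree $\cT\in\Omega^{(d)}$ and a set $\mathcal K\subseteq\Omega^{(d)}$, all caterpillars of maximum degree four, with the following properties:
\begin{enumerate}
\item[(a)] $|\mathcal K|\ge2^{cd}$;
\item[(b)] $\dist(\cT,\cT')\ge cd$ for every $\cT'\in\mathcal K$;
\item[(c)] for every $\alpha\in(0,1)$, every $\cT'\in\mathcal K$ covers $\cT$ under $\preceq_\alpha$.
\end{enumerate}
\end{theorem}

\begin{proof}
We take $\cT=\cT^+(w(\mathbf 0))$, and $\mathcal K$ consists of trees $\cT^-(w(\tau))$ with $\tau$ a palindrome. See Appendix~\ref{app:many}.
\end{proof}

The proofs allow $c=10^{-6}$; we have not tried to optimize it. Since distances are at most $d-1$ and $|\Omega^{(d)}|\le4^d$, only the constant can be improved. The trees do not depend on $\alpha$, so the covers in both theorems are also covers under $\preceq_{all}$.

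Call any ordered pair of shapes a \emph{move}. A set of moves is \emph{complete} for a preorder if its reflexive and transitive closure is that preorder.

\begin{cor}\label{cor:moves}
There is an absolute constant $c>0$ such that, for all sufficiently large $d$, all $\alpha\in(0,1)$ and all $\lambda>0$, the following holds on $\Omega^{(d)}$.
\begin{enumerate}
\item[(a)] A complete set of moves for $\preceq_{\alpha,\lambda}$ contains a move that relocates at least $cd$ edges.
\item[(b)] A complete set of moves for $\preceq_\alpha$, or for $\preceq_{all}$, contains at least $2^{cd}$ such moves starting from one tree.
\item[(c)] The pairs of Theorems~\ref{th:long} and~\ref{th:many} are strictly ordered under $\preceq_{all}$ and incomparable under $\preceq_{sha}$.
\end{enumerate}
\end{cor}

\begin{proof}
If $\cT'$ covers $\cT$, an increasing chain from $\cT$ to $\cT'$ visits no other shape, so it uses the move $(\cT,\cT')$. This gives (a) and (b). The steps defining $\preceq_{sha}$ are increasing and relocate one edge, so they cannot lead from $\cT$ to $\cT'$ once $cd>1$. They cannot lead back either, since the ordering is strict.
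\end{proof}

The generalized tree shift of \cite{csikvari} is the additional move considered in \cite{cote2024}. On a tree of maximum degree four it relocates at most three edges, so adding risk-increasing shifts leaves our pairs out of reach. Allowing the free replacement of a tree by another with the same aggregate distribution does not help either: by our definition of a cover, each of our trees is determined by that distribution. Yet comparing two given shapes under $\preceq_\alpha$ is easy. The recursion for $\eta_v$ yields $\Phi_\cT$ in polynomially many arithmetic operations, and Lemma~\ref{lem:criterion}(a) then applies. By Corollary~\ref{cor:moves}(b), listing the moves of a complete set from a given tree takes exponential time in the worst case.

\section{Conclusion}

With a common dependence parameter, the convex order on tree shapes cannot be built from local alterations. For every choice of the parameters, it has covers at linear distance. When the comparison is required for all $\lambda$, its Hasse diagram also has exponential maximum degree. Hence $\preceq_{sha}$ cannot be completed by any collection of moves on $o(d)$ edges, nor by any collection offering $2^{o(d)}$ moves from each tree.

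\bigskip

The proof of Theorem~\ref{th:many} uses coefficients of $D_{\cT,\cT'}$ in the middle range, which Lemma~\ref{lem:criterion}(b) does not control. We do not know whether exponentially many covers also occur under $\preceq_{\alpha,\lambda}$ when $\lambda$ stays fixed as $d$ grows. Our trees have thousands of vertices, and the smallest $d$ at which $\preceq_{sha}$ misses a strict ordering also remains to be found.

\appendix

\section{Proof of Proposition~\ref{prop:rigid}}
\label{app:rigid}

Since $\Sigma_1(w)=\Sigma_1(w')$, the trees $\cT$ and $\cT'$ have the same $n$ and $m$. Put $K=2(n-a)+m=d-4-2a$. The terms with $j=m$ in $B$ and $B'$ both equal $y^{m-1}(z^{n-a}+z^{n-a-1})$. Every other term of $B$, $B'$, $W$ or $W'$ has the form $y^iz^l$ with $i\le m-2$ and $l\le n-a-100$. Thus $\deg\Psi_{\cT,\cT'}\le K-200$. Moreover, $W_s=W_s'$ for $s\le k$, and all remaining terms have order at least $100(k+1)$, because $a\ge800$. Lemmas~\ref{lem:formula} and~\ref{lem:criterion}(b) give
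\begin{equation}\label{eq:squeeze}
\deg(\Phi_\cS-\Phi_\cT)\le K-200,\qquad\ord(\Phi_\cS-\Phi_\cT)\ge100(k+1)+1 .
\end{equation}
In particular, $\Phi_\cS$ and $\Phi_\cT$ have the same coefficients in degrees $1$ and $d-4,\ldots,d-1$.

\medskip\noindent\emph{Step 1: the degrees of $\cS$.}
The coefficient of $t^{d-1}$ is $\alpha^{d-2}q$ times the number of leaves, so $\cS$ and $\cT$ have the same number $L$ of leaves. Their non-leaf vertices then agree in number and in total degree. The coefficient of $t$ is $\sum_vq^{\deg v}$, so this sum, restricted to non-leaf vertices, also agrees.

Let $\psi$ be the affine function with $\psi(3)=q^3$ and $\psi(4)=q^4$. By strict convexity, $q^j>\psi(j)$ for all other integers $j$. The sum of $q^{\deg v}-\psi(\deg v)$ over non-leaf vertices vanishes for $\cT$, hence for $\cS$. So $\cS$ has $n+1$ non-leaf vertices, all of degree three or four, and exactly $m$ of them have degree four.

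\medskip\noindent\emph{Step 2: $\cS$ is a marked caterpillar.}
Call a \emph{branch} either component left by the deletion of one edge. The complement of a connected set $C$ is a disjoint union of $\partial C$ branches. Conversely, every family of disjoint branches that does not exhaust the tree arises in this way from exactly one $C$.

Neither $\cS$ nor $\cT$ has a vertex of degree two. Hence they have no branch with two vertices, and a branch with three or four vertices consists of one vertex together with two or three leaves. Let $n_3$ and $n_4$ count these branches. The coefficients of $t^{d-3}$ and $t^{d-4}$ are
\[
\alpha^{d-4}\Big(qn_3+q^3\tbinom L3\Big)\qquad\text{and}\qquad
\alpha^{d-5}\Big(qn_4+q^2n_3(L-2)+q^4\tbinom L4\Big).
\]
The tree $\cT$ has $(n_3,n_4)=(2,0)$, so $\cS$ does too. Deleting all leaves of $\cS$ gives a tree with $n_3+n_4=2$ leaves, which is a path. Thus $\cS$ is a marked caterpillar with parameters $n$ and $m$. We denote its quantities by double primes and orient it so that $u_1''\ge v_1''$. By \eqref{eq:squeeze} and Lemma~\ref{lem:formula},
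\begin{equation}\label{eq:squeeze2}
\deg\Psi_{\cT,\cS}\le K-200,\qquad\ord\Psi_{\cT,\cS}\ge100(k+1).
\end{equation}

\medskip\noindent\emph{Step 3: the ends of $\cS$.}
The term with $j=m$ in $x(1+y)B''$ has degree $2(n-v_1'')+m+1$. Its other terms, and all terms of $W''$, have degree at most $2(n-v_1'')+m-2$. The corresponding numbers for $\cT$ are $K+1$ and $K-2$. If $v_1''<a$, then $\deg\Psi_{\cT,\cS}>K+1$, contrary to \eqref{eq:squeeze2}. So $v_1''\ge a$, and \eqref{eq:squeeze2} shows that
\[
x(1+y)y^{m-1}\big(z^{n-v_1''}+z^{n-u_1''}-z^{n-a}-z^{n-a-1}\big)
\]
has degree at most $K-2$. The two negative terms have degrees $K+1$ and $K-1$, so both must cancel within the parentheses. Hence $(u_1'',v_1'')=(a+1,a)$.

\medskip\noindent\emph{Step 4: the gaps of $\cS$.}
Now $B$ and $B''$ have order $a\ge100(k+1)$, so \eqref{eq:squeeze2} gives $W''\equiv W$ modulo $t^{100(k+1)}$. The terms of $W''$ have nonnegative coefficients and $\ord W\ge100$. Consecutive marks of $\cS$ are therefore at distance at least $100$, and all exponents in $W_s''$ are at least $100s$.

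Let $s\le k$, and suppose that $W_l''=W_l$ for all $l<s$. Then $y^{s-1}(W_s''(z)-W_s(z))\equiv0$ modulo $t^{100(s+1)}$. Since $\ord y=0$ and $\ord z=1$, the polynomials $W_s''$ and $W_s$ in the variable $z$ agree in all degrees below $100(s+1)$. The degree of $W_s$ in $z$ is at most $109s<100(s+1)$, and both polynomials have nonnegative coefficients with sum $m-s$. Hence $W_s''=W_s$, and by induction this holds for all $s\le k$. The case $s=1$ shows that the gaps of $\cS$ are encoded by a word $w''$ over our alphabet. Therefore $\cS=\cT^+(w'')$ and $\Sigma_s(w'')=\Sigma_s(w)$ for $s\le k$. \hfill$\square$

\section{Proof of Theorem~\ref{th:long}}
\label{app:long}

Let $w$ and $w'$ be as in \eqref{eq:longwords}, and put $\cT=\cT^+(w)$ and $\cT'=\cT^+(w')$. Then $m=9p$ and $g=924p-109$, so $d=1857p-212+4a$ by \eqref{eq:delta}. Given a large $d$, let $p$ be the largest integer with $p\le d/10^4$ and $p\equiv d\pmod4$. The equation then determines an integer $a\ge800$.

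The factor $5107$ has $p$ non-overlapping occurrences in $w'$, and none in $w$ or in $w^*=01\circ J^*$. Lemma~\ref{lem:dist} gives $\dist(\cT,\cT')\ge p/8$. It remains to prove that $\cT'$ covers $\cT$.

\medskip\noindent\emph{Step 1: the trees are strictly ordered.}
Write the index of a mark as $j=3i+l+1$, with $0\le i<3p$ and $l\in\{0,1,2\}$. Then $u_j=a+1+A_i+\beta_l$, where $A_i=\sum_{h=1}^i(301+J_h)$ and $(\beta_0,\beta_1,\beta_2)=(0,101,201)$. Consequently,
\[
P(\xi,z)=\sum_j\xi^jz^{u_j}=\xi z^{a+1}\Big(\sum_i\xi^{3i}z^{A_i}\Big)\Big(\sum_l\xi^lz^{\beta_l}\Big).
\]
For $\cT'$ we have $A_i'=A_{3p-1}-A_{3p-1-i}$. The sum over $i$ is thus replaced by a monomial times its value at $(\xi^{-1},z^{-1})$, and the product $P(\xi,z)P(\xi^{-1},z^{-1})$ is unchanged. The coefficient of $\xi^s$ in this product is $W_s(z)$. Hence $W_s=W_s'$, and $\Sigma_s(w)=\Sigma_s(w')$, for all $s$.

The quantity $u_j+v_j=2a+1+\sum_{h<j}(200+w_h+w_h^*)$ is unchanged when $J$ and $J^*$ are exchanged. By \eqref{eq:delta},
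\[
\delta_j=1+\ind{l=1}+2\cdot\ind{i\equiv1\ (\mathrm{mod}\ 3)},\qquad
\delta_j'=1+\ind{l=1}-2\cdot\ind{i\equiv1\ (\mathrm{mod}\ 3)} .
\]
So $|\delta_j'|\le|\delta_j|$ for all $j$, strictly for $j=4$. By Lemmas~\ref{lem:formula} and~\ref{lem:mono}(a), the polynomial $D_{\cT,\cT'}$ is nonzero and has nonnegative coefficients. Thus $\cT\preceq_{\alpha,\lambda}\cT'$. The reverse relation fails, since the two sums have different distributions.

\medskip\noindent\emph{Step 2: the possible words.}
Let $\cT\preceq_{\alpha,\lambda}\cS\preceq_{\alpha,\lambda}\cT'$. Proposition~\ref{prop:rigid} with $k=7$ gives $\cS=\cT^+(w'')$, where $\Sigma_s(w'')=\Sigma_s(w)$ for $s\le7$. Call the letters $0$ and $1$ small, and the others large. The word $w''$ has $6p$ small letters and $3p-1$ large ones, namely $p$ sevens, $p$ fives and $p-1$ nines.

The elements of $\Sigma_3(w)$ lie in $\{6,8,10\}$, so no three consecutive letters of $w''$ are small. The small letters form at most $3p$ runs, hence exactly $3p$ runs of length two, separated by single large letters. As $\Sigma_2(w)$ contains $3p$ copies of $1$, each run is $01$ or $10$. The large letters are odd and the elements of $\Sigma_3(w)$ are even, so the two neighbours of a large letter differ. All runs are therefore equal, and $w''=\pi\circ J''$ with $\pi\in\{01,10\}$.

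The multiset $\Sigma_7(w)$ contains $3p-3$ copies of $23$. A factor of $w''$ of length seven with only two large letters has sum at most $9+9+3=21$. So each of the $3p-3$ factors of length seven with three large letters has sum $23$. Any three consecutive letters of $J''$ thus have the same sum, and $J''$ has period three. The letter counts force $J''\in\{J,J^*\}$.

\medskip\noindent\emph{Step 3: excluding $\pi=01$.}
If $\pi=01$, then $w''$ is the reversal of $w$ or $w'$, so $W''=W$. Moreover, $(u_2'',v_2'')=(a+101,a+101)$, while $(u_2,v_2)=(a+102,a+100)$. The terms of $B''$ and $B$ with $j=1$ agree, and those with $j\ge3$ have order at least $a+200$. Hence $\ord(B''-B)=a+100$.

On the other hand, the terms of $B'$ and $B$ with $j\le3$ agree, so $\ord(B'-B)\ge a+300$. By Lemma~\ref{lem:formula}, $\ord(\Phi_\cS-\Phi_\cT)<\ord(\Phi_{\cT'}-\Phi_\cT)$, which contradicts Lemma~\ref{lem:criterion}(b). Therefore $\pi=10$, and $\cS$ is $\cT$ or $\cT'$. \hfill$\square$

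\section{Proof of Theorem~\ref{th:many}}
\label{app:many}

For the words \eqref{eq:manywords}, we have $m=5p+6$ and $g=510p+520$, so $d=1025p+1052+4a$. Given a large $d$, again let $p$ be the largest integer with $p\le d/10^4$ and $p\equiv d\pmod4$. This determines an integer $a\ge3g$. Put $\cT=\cT^+(w(\mathbf0))$ and $\cT_\tau=\cT^-(w(\tau))$.

We call $5i+1$, for $1\le i\le p$, a \emph{switch index}. Changing $\tau_i$ from $0$ to $1$ increases $u_{5i+1}$ by one and moves no other mark. The reflection $j\mapsto m+1-j$ exchanges the switch indices of $i$ and $p+1-i$. For $\cT^\pm(w(\tau))$, formula \eqref{eq:delta} reads
\begin{equation}\label{eq:deltatau}
\delta_j=\pm1+\begin{cases}
0,& j\in\{1,m\},\\
2+\tau_i+\tau_{p+1-i},& j=5i+1,\ 1\le i\le p,\\
3,&\text{otherwise.}
\end{cases}
\end{equation}
In Steps 1 to 4 we fix $\alpha\in(0,1)$ and a palindrome $\tau$, and show that $\cT_\tau$ covers $\cT$ under $\preceq_\alpha$.

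\medskip\noindent\emph{Step 1: the trees are strictly ordered.}
In this step, primes refer to $\cT_\tau$. Passing from $\cT^+$ to $\cT^-$ lowers each $u_j$ by one and raises each $v_j$ by one. Turning on the switches raises $u_{5i+1}$ by $\tau_i$ and lowers $v_{5i+1}$ by $\tau_{p+1-i}=\tau_i$. Hence $u_j'+v_j'=u_j+v_j$ for all $j$. By \eqref{eq:deltatau}, the values of $\delta_j$ and $\delta'_j$ are as follows.
\[
\begin{array}{c|cccc}
 & j\in\{1,m\} & \text{switch, }\tau_i=0 & \text{switch, }\tau_i=1 & \text{other }j\\ \hline
\delta_j & 1 & 3 & 3 & 4\\
\delta_j' & -1 & 1 & 3 & 2
\end{array}
\]
Thus $|\delta_j'|\le|\delta_j|$ for all $j$, strictly for $j=2$. The sequence $(\delta_j'+2)$ is obtained from $(\delta_j)$ by replacing some entries $3$ by $5$. Since $|5-b|\ge|3-b|$ for $b\le4$, no pairwise difference decreases in absolute value. Both parts of Lemma~\ref{lem:mono} apply, and
\[
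D_{\cT,\cT_\tau}=\alpha q^2z\,\frac{W'-W}{(1-z)^2}+\alpha qzx(1+y)\,\frac{B-B'}{(1-z)^2}
\]
is a sum of two polynomials with nonnegative coefficients, the second nonzero. By Lemma~\ref{lem:criterion}(a), $\cT\preceq_\alpha\cT_\tau$ and $\cT_\tau\not\preceq_\alpha\cT$.

Put $h=2g+m$, so that $h\le a$. For all trees $\cT^\pm(w(\sigma))$ with $\sigma\in\{0,1\}^p$,
\begin{equation}\label{eq:separate}
\deg W\le h-2,\qquad\ord B\ge h .
\end{equation}
The first of the two polynomials above thus has degree at most $h-4$, and the second has order greater than $h$. In particular,
\begin{equation}\label{eq:gap}
\text{the coefficients of $D_{\cT,\cT_\tau}$ in degrees $h-3,\ldots,h$ vanish.}
\end{equation}

\medskip\noindent\emph{Step 2: the possible words.}
Let $s\le4$. Changing one switch affects the sums of only two factors of length $s$: the one ending with its first letter, and the one starting with its second. All other letters of these factors are threes, so the two sums are exchanged. Hence $\Sigma_s(w(\tau))=\Sigma_s(w(\mathbf0))$, and we denote this multiset by $\Sigma_s$.

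Let $\cT\preceq_\alpha\cS\preceq_\alpha\cT_\tau$. Proposition~\ref{prop:rigid} with $k=4$ gives $\cS=\cT^+(w'')$, where $\Sigma_s(w'')=\Sigma_s$ for $s\le4$. The word $w''$ consists of one seven, one four, $3p+3$ threes, $p$ ones and $p$ zeros. The total of $\Sigma_2$ is twice the sum of all letters, minus the first and last letters. These two letters therefore add up to $11$, so they are $7$ and $4$. Since $\Sigma_2$ contains $10$, the neighbour of the seven is a three. Since it contains $7$, the neighbour of the four is then also a three.

Every element of $\Sigma_3$ is at least $4$, so the letters from $\{0,1\}$ form runs of length at most two. As $\Sigma_2$ contains $p$ copies of $1$, there are $p$ runs equal to $01$ or $10$, and they use all the zeros and ones. The threes then form $p+1$ runs. The elements of $\Sigma_4$ lie in $\{7,9,10,13,16\}$, which excludes $12$. Each run of threes thus has length at most three, hence exactly three. So $w''$ or its reversal has the form \eqref{eq:manywords}. In other words, $\cS$ is $\cT^+(w(\sigma))$ or $\cT^-(w(\sigma))$ for some $\sigma\in\{0,1\}^p$, not necessarily a palindrome.

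\medskip\noindent\emph{Step 3: the two effects conflict.}
Let $\cU=\cT^\varepsilon(w(\sigma))$ and $\cU'=\cT^\varepsilon(w(\sigma'))$, with the same sign $\varepsilon$ and arbitrary $\sigma\ne\sigma'$. In this step and the next, unprimed and primed quantities refer to $\cU$ and $\cU'$. We claim that $W'-W$ and $B'-B$ are nonzero and that their leading coefficients have the same sign.

Let $j$ be the largest index with $(u_j,v_j)\ne(u_j',v_j')$. It is a switch index, and every mark that moves has its index in $[m+1-j,j]$. Let $\mu$ and $\nu$ be the values of $u_j$ and $v_j$ in $\cT^\varepsilon(w(\mathbf0))$. By \eqref{eq:deltatau},
\begin{equation}\label{eq:munu}
u_j,u_j'\in\{\mu,\mu+1\},\quad v_j,v_j'\in\{\nu-1,\nu\},\quad
\mu-\nu\in\{1,3\},\quad(\mu-u_1)-(\nu-v_1)=2 .
\end{equation}
The terms of $B'-B$ with index greater than $j$ cancel. In $W'-W$, only pairs containing a moving mark contribute, and the indices of such a pair both lie in $[1,j]$ or both lie in $[m+1-j,m]$. Isolating the index $j$ in $B$, and the pairs $(1,j)$ and $(m+1-j,m)$ in $W$, we get
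\begin{align*}
B'-B&=y^{j-1}\big(z^{u_j'}-z^{u_j}+z^{v_j'}-z^{v_j}\big)+R_B,\\
W'-W&=y^{j-2}\big(z^{u_j'-u_1}-z^{u_j-u_1}+z^{v_j'-v_1}-z^{v_j-v_1}\big)+R_W .
\end{align*}
In each line, the four displayed exponents of $z$ are within $5$ of one another, by \eqref{eq:munu}. Each term of the remainder has a smaller power of $y$, and an exponent of $z$ at least $100$ below the largest displayed one. The remainders therefore have lower degree than any displayed term. Also by \eqref{eq:munu}, the first two exponents in each line exceed the last two. Both leading coefficients thus have the sign of $u_j'-u_j$ if this is nonzero, and the sign of $v_j'-v_j$ otherwise. This proves the claim.

\medskip\noindent\emph{Step 4: no intermediate shape.}
Take $\cS$ as in Step 2. Let $(\cU,\cU')$ be $(\cT,\cS)$ if $\cS=\cT^+(w(\sigma))$, and $(\cS,\cT_\tau)$ if $\cS=\cT^-(w(\sigma))$. The polynomials $D_{\cT,\cS}$ and $D_{\cS,\cT_\tau}$ have nonnegative coefficients and add up to $D_{\cT,\cT_\tau}$. By \eqref{eq:gap}, we may write $D_{\cU,\cU'}=D_1+D_2$, where $D_1$ and $D_2$ have nonnegative coefficients, $\deg D_1\le h-4$ and $\ord D_2>h$.

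The polynomial $(1-z)^2$ has degree four. In view of \eqref{eq:separate}, separating the degrees at most $h$ from the others in \eqref{eq:D} gives
\[
(1-z)^2D_1=\alpha q^2z\,(W'-W),\qquad(1-z)^2D_2=-\alpha qzx(1+y)(B'-B).
\]
If $\cU\ne\cU'$, both right sides are nonzero by Step 3. Then $W'-W$ has a positive leading coefficient and $B'-B$ a negative one, which contradicts Step 3. Hence $\cU=\cU'$, so $\cS$ is $\cT$ or $\cT_\tau$.

\medskip\noindent\emph{Step 5: counting distant covers.}
An isomorphism between two trees $\cT_\tau$ maps spine to spine. It cannot exchange the ends, because $u_1\ne v_1$. Distinct vectors $\tau$ therefore give distinct shapes.

Let $b=\lceil p/2\rceil$. There are $2^b$ palindromes. For a uniformly chosen one, the number of $i<b$ with $\tau_i\ne\tau_{i+1}$ is binomial with parameters $b-1$ and $1/2$. At least $2^{b-1}$ palindromes thus have at least $(b-1)/2$ such indices; let $\mathcal K$ be the set of the corresponding trees $\cT_\tau$. Each such index yields a factor $13331$ or $03330$ of $w(\tau)$. These occurrences do not overlap, and neither factor appears in $w(\mathbf0)$ or its reversal. By Lemma~\ref{lem:dist}, $\dist(\cT,\cT_\tau)\ge(b-1)/16$ for all $\cT_\tau\in\mathcal K$. Since $b\ge d/20000-2$, the theorem follows. \hfill$\square$

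\end{document}
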